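# A SHORT PROOF OF OVERTRAINING IN LINEAR NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fukumizu (1998) solved the large-sample, continuous-time equation of batch learning in three-layer linear networks with balanced initial weights. By expanding the solution, he argued that surplus hidden units cause overtraining. This paper gives short, complete proofs of both results. The solution follows from one integrating factor. Overtraining follows from a trace inequality, with no expansion of the solution. We prove it on the whole time interval of the original claim, under the conditions that the original argument uses: a hidden layer narrower than the input, small noise with a gap between two singular values, and nondegenerate initial weights.

KEYWORDS: Linear neural network, Batch learning, Overtraining, Shrinkage

## 1. INTRODUCTION – WHY DO SURPLUS UNITS OVERTRAIN? –

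The main result of Fukumizu ([1], see also [2]) concerns a linear network with more hidden units than the true function needs. Throughout an intermediate interval of time, its generalization error is below the final value. The argument has two parts: an explicit solution of a Riccati equation ([1], Theorem 1), and an analysis of that solution ([1], eqs.(25)–(27)).

The first part builds on Yan et al. ([3]) and has been extended several times ([4], [5]). Martin et al. ([6], [7]) prove it by differentiating the formula, and Min and Vidal ([8]) use a linear system of twice the dimension. We derive it by two applications of the product rule. This is about as long as the verification in [6], but the formula need not be known beforehand and no inverse is differentiated.

The difficulty, and our main simplification, lie in the second part. In [1] it takes a singular value decomposition of the initial weights, a complex matrix square root, a comparison of decay rates in a four-block matrix, and several approximations whose errors are not bounded. Later analyses of the transient, such as [7], [8] and [9], concern small or aligned initial weights, or high-dimensional limits. We know of no simpler proof of the claim in [1].

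We write the solution exactly as a diagonal rescaling of a symmetric contraction of rank at most $H$, the number of hidden units. A single number, the trace missing from the first $H$ diagonal entries of this contraction, then controls both the gain from shrinkage and all the errors. Such rewritings of Riccati solutions are not new (compare Ben Arous et al. [10]), and the trace argument is that of Fan's maximum principle ([11]). Our contribution is to prove overtraining with them. As in [1], we treat the large-sample equation with balanced weights. The further conditions on width, noise and initial weights are made explicit in Section 5.2.

## 2. THE STATISTICAL SETTING

We observe $N$ independent samples of $\boldsymbol y=\boldsymbol f(\boldsymbol x)+\boldsymbol v$, where $\boldsymbol v$ is Gaussian noise. A model $\boldsymbol f(\boldsymbol x;\boldsymbol\theta)$ is trained by steepest descent, at rate $\beta$, on the sum of squared residuals. Its generalization error is
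$$\mathrm E_{gen}=\mathrm E_{\boldsymbol x}\|\boldsymbol f(\boldsymbol x;\boldsymbol\theta)-\boldsymbol f(\boldsymbol x)\|^2 .$$
*Overtraining* at time $t$ means $\mathrm E_{gen}(t)<\mathrm E_{gen}(\infty)$.

We put $\varepsilon=1/\sqrt N$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\preceq$ is the positive semidefinite order.

## 3. THE LINEAR MODEL

The network is $\boldsymbol x\mapsto BA\boldsymbol x$. The assumptions of [1] are:

(a) $A$ is $H\times L$ and $B$ is $L\times H$, with $H\le L$.

(b) $\boldsymbol f(\boldsymbol x)=B_0A_0\boldsymbol x$.

(c) $\mathrm E[\boldsymbol x\boldsymbol x^T]=\tau^2I_L$.

(d) $A(0)A(0)^T=B(0)^TB(0)$.

(e) $A(0)$ and $B(0)$ have rank $H$.

Thus $\mathrm E_{gen}=\tau^2\|BA-B_0A_0\|^2$. Let $r$ be the rank of $B_0A_0$. The case $r<H$ is called *overrealizable*.

We measure time in units of $1/(\beta\tau^2N)$. The large-sample learning equation ([1], eq.(13)) is then
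$$\dot A=B^T(F-BA),\qquad \dot B=(F-BA)A^T,\qquad F=B_0A_0+\varepsilon Z. \tag{1}$$
The matrix $Z$ collects the sampling fluctuations. Its distribution plays no role below.

## 4. DEGENERATE EXAMPLES

Assumptions (a)–(e) and $r<H$ do not by themselves imply overtraining. Take $L=2$, $H=1$, $B_0A_0=0$ and $F=\mathrm{diag}(2\varepsilon,\varepsilon)$, with $\varepsilon<1/2$. If $A(0)=B(0)^T=(1,0)$, then $BA=\mathrm{diag}(p,0)$, where
$$\dot p=2p(2\varepsilon-p),\qquad p(0)=1.$$
Hence $\mathrm E_{gen}=\tau^2p^2$ is strictly decreasing. The same happens for the initial value $(0,1)$, and for the scalar network with $H=L=1$.

Some restriction on the width and the initial weights is therefore needed. We use the restrictions implicit in [1].

## 5. DYNAMICS OF LEARNING

### 5.1. Solution by an integrating factor

By eq.(1), $AA^T$ and $B^TB$ have the same derivative, so (d) gives $AA^T=B^TB$ at all times. Following [1], put
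$$R=\begin{pmatrix}A^T\\ B\end{pmatrix},\qquad S=\begin{pmatrix}0&F^T\\ F&0\end{pmatrix}.$$
Since $R^TR=2AA^T=2B^TB$, eq.(1) gives
$$\dot R=SR-\tfrac12RR^TR. \tag{2}$$
For any solution of eq.(2), $Q=RR^T$ satisfies
$$\dot Q=SQ+QS-Q^2,\qquad Q(0)=R(0)R(0)^T. \tag{3}$$

**Theorem 1.** *For every symmetric $S$ and every $R(0)$, eqs.(2) and (3) have unique solutions for all $t\ge0$, and*
$$RR^T=e^{tS}R(0)\,\big[I_H+R(0)^TG\,R(0)\big]^{-1}R(0)^Te^{tS},\qquad G=\int_0^te^{2sS}ds. \tag{4}$$

*Proof.* Both equations have polynomial right-hand sides, so solutions exist locally and are unique. On the interval where $R$ exists, let $V$ solve the linear equation $\dot V=\frac12R^TRV$, $V(0)=I_H$. Then
$$\tfrac{d}{dt}(RV)=S\,(RV),\qquad \tfrac{d}{dt}(V^TV)=(RV)^T(RV).$$
The first identity gives $RV=e^{tS}R(0)$. The second then gives $V^TV=I_H+R(0)^TGR(0)\succeq I_H$. So $R=e^{tS}R(0)V^{-1}$ cannot blow up in finite time, and multiplying it by its transpose gives eq.(4). ∎

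If $S$ is invertible, then $G=\frac12(e^{tS}S^{-1}e^{tS}-S^{-1})$. Replacing $t$ by $\beta\tau^2Nt$ recovers Theorem 1 of [1], without its rank assumption.

### 5.2. Overtraining by a trace inequality

Let $r<H<L$, and let $F=\sum_{i=1}^L\lambda_iw_iu_i^T$ be a singular value decomposition in decreasing order. The vectors $\frac1{\sqrt2}\binom{u_i}{\pm w_i}$ form an orthonormal eigenbasis of $S$. **We use this basis of $\mathbb R^{2L}$ from now on**, so that
$$S=\mathrm{diag}(\lambda_1,\dots,\lambda_{2L}),\qquad \lambda_1\ge\dots\ge\lambda_{2L},\qquad \lambda_{2L+1-i}=-\lambda_i .$$
Put $\delta=\lambda_H-\lambda_{H+1}$. Let $C$ consist of rows $1,\dots,H$ of $R(0)$, and let $C'$ consist of rows $1,\dots,H-1,H+1$. We fix a number $m\ge1$ to bound the quantities that [1] treats as being of constant order:

(f) $\|Z\|\le m$, the nonzero singular values of $B_0A_0$ lie in $[1/m,m]$, and $\delta\ge\varepsilon/m$.

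(g) $C$ and $C'$ are invertible, and $\|R(0)\|,\ \|C^{-1}\|,\ \|C'^{-1}\|\le m$.

The argument of [1] uses each of these conditions. Its time interval involves $\lambda_{H+1}$, so it requires $H<L$. Condition (f) corresponds to its eqs.(21)–(24). Its eq.(31) inverts $C$, up to an invertible factor. The slowest exponential in that equation, on which the argument rests, has a coefficient proportional to $\det C'/\det C$. Section 4 shows that neither invertibility condition can simply be dropped.

**Theorem 2.** *Assume (a)–(g) and $r<H<L$. Under eq.(1), $BA$ converges to $\sum_{i\le H}\lambda_iw_iu_i^T$. There is a constant $K>1$, depending only on $L$ and $m$, such that*
$$\mathrm E_{gen}(t)\le \mathrm E_{gen}(\infty)-\frac{\tau^2\varepsilon^2}{16m^6}\,e^{-2\delta t}\qquad\text{whenever}\qquad K\varepsilon\le e^{-\delta t}\le\frac1K. \tag{5}$$

This is the interval $\varepsilon\ll e^{-\delta t}\ll1$ of [1], eq.(27). It is nonempty once $N\ge K^4$. The limit is the estimator that [1] identifies with the maximum likelihood estimator.

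We first rewrite the error. Put $P=\frac12RR^T$, and let $S_0=(s_{ij})$ be formed from $B_0A_0$ as $S$ is formed from $F$. We have $\|P\|^2=\frac14\|R^TR\|^2=\mathrm{Tr}[B^TBAA^T]=\|BA\|^2$ and $\langle S_0,P\rangle=\langle B_0A_0,BA\rangle$. Therefore
$$\mathrm E_{gen}/\tau^2=\|P-S_0\|^2-\|B_0A_0\|^2. \tag{6}$$

For $t>0$, put $\Psi=G^{1/2}R(0)$ and $D=\frac12e^{2tS}G^{-1}$. Then eq.(4) reads
$$P=D^{1/2}\,\Pi\,D^{1/2},\qquad \Pi=\Psi(I_H+\Psi^T\Psi)^{-1}\Psi^T. \tag{7}$$
Here $\Pi$ is the hat matrix of a ridge regression. It satisfies $0\preceq\Pi\preceq I$ and has rank at most $H$, so $\Pi^2\preceq\Pi$ and $\mathrm{Tr}\,\Pi\le H$.

The matrices $G$ and $D$ are diagonal, with entries
$$g_i=\int_0^te^{2\lambda_is}ds,\qquad d_i=\lambda_i+\frac1{2g_i}=\frac1{2g_{2L+1-i}}. \tag{8}$$
The two forms of $d_i$ come from $e^{2\lambda_it}=1+2\lambda_ig_i$ and from the substitution $s\mapsto t-s$. Both sequences are positive and nonincreasing in $i$. Also $g_i\ge t$ for $i\le L$, and in particular for $i=H+1$.

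Let $J$ be the orthogonal projection onto the first $H$ coordinates, and put
$$q_i=1-\Pi_{ii}\ge0,\qquad \eta=q_1+\dots+q_H .$$
The first lemma says that the missing trace $\eta$ shrinks the estimator.

**Lemma 1.** *We have $\|\Pi-J\|^2\le2\eta$ and $\|P\|^2\le\|DJ\|^2-(d_H^2-d_{H+1}^2)\,\eta$.*

*Proof.* First, $\|\Pi-J\|^2=\mathrm{Tr}\,\Pi^2-2(H-\eta)+H\le2\eta$. Next, $\mathrm{Tr}\,\Pi\le H$ gives $\sum_{i>H}\Pi_{ii}\le\eta$. Using $2d_id_j\le d_i^2+d_j^2$, we obtain
$$\|P\|^2=\sum_{i,j}d_id_j\Pi_{ij}^2\le\sum_id_i^2(\Pi^2)_{ii}\le\sum_id_i^2\Pi_{ii}\le\sum_{i\le H}d_i^2-d_H^2\eta+d_{H+1}^2\eta .\qquad∎$$

The second lemma says how much trace is missing.

**Lemma 2.** *For $t\ge1$ and $i\le H$,*
$$q_i\le2m^4\,\frac{g_{H+1}}{g_i},\qquad q_H\ge\frac1{2m^4}\,\frac{g_{H+1}}{g_H}.$$

*Proof.* Let $e_i$ be the $i$th coordinate vector. Completing the square gives
$$q_i=\min_{\alpha\in\mathbb R^H}\big(\|e_i-\Psi\alpha\|^2+\|\alpha\|^2\big).$$

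For the upper bound, let $\alpha$ be the $i$th column of $C^{-1}$ divided by $\sqrt{g_i}$. The first $H$ entries of $e_i-\Psi\alpha$ vanish, so $q_i\le(m^4g_{H+1}+m^2)/g_i$. Now use $g_{H+1}\ge t\ge1$.

For the lower bound, express row $H$ of $R(0)$ as a combination of the rows of $C'$. This gives a vector $\xi$, supported on the first $H+1$ coordinates, with $R(0)^T\xi=0$, $\xi_H=1$ and $\|\xi\|^2\le1+m^4\le2m^4$. The vector $v=G^{-1/2}\xi$ satisfies $\Psi^Tv=0$. Hence, for every $\alpha$,
$$\frac1{g_H}=\big(v^T(e_H-\Psi\alpha)\big)^2\le\frac{2m^4}{g_{H+1}}\,\|e_H-\Psi\alpha\|^2 .\qquad∎$$

*Proof of Theorem 2.* Constants in $O(\cdot)$ depend only on $L$ and $m$, and not on $K$. By Weyl's inequality ([12]), a perturbation moves each singular value by at most its norm. So $\lambda_1\le2m$, $\lambda_{r+1}\le m\varepsilon$, and $\lambda_i\ge1/m-m\varepsilon$ for $i\le r$.

For $t\ge1$ and $i\le H$, we have $1\le g_{H+1}\le te^{2\lambda_{H+1}t}$ and $g_i\ge e^{2\lambda_i(t-1)}$. Lemma 2 then gives
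$$q_i+1/g_i=O\big(te^{-2(\lambda_i-\lambda_{H+1})t}\big). \tag{9}$$
As $t\to\infty$, it follows that $\Pi\to J$ and $DJ\to SJ$, while $D$ stays bounded. Hence $P\to SJ$. In the original coordinates, the lower left block gives the stated limit of $BA$.

Now take $K\ge e^m$, and let $t$ lie in the interval of eq.(5). Since $\delta\le m\varepsilon$,
$$m\varepsilon t\ge\delta t\ge\log K\ge m,\qquad \varepsilon\le K^{-2}\le1/(4m^2).$$
In particular, $t\ge1/\varepsilon$. The ratio $g_{H+1}/g_H$ is at least $e^{-2\delta t}$, and also at least $t/g_H$. So the lower bound of Lemma 2 yields
$$\eta\ge\frac{e^{-2\delta t}}{2m^4},\qquad \varepsilon=O\Big(\frac{\sqrt\eta}K\Big),\qquad \frac1{g_H}=O\Big(\frac\eta t\Big)=O\Big(\frac{\varepsilon\eta}{\log K}\Big). \tag{10}$$
By eq.(6),
$$\frac{\mathrm E_{gen}(t)-\mathrm E_{gen}(\infty)}{\tau^2}=\big(\|P\|^2-\|DJ\|^2\big)-2\langle S_0,P-DJ\rangle+\big(\|DJ-S_0\|^2-\|SJ-S_0\|^2\big). \tag{11}$$

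*The first term is the gain.* By eq.(8), $d_H-d_{H+1}\ge\delta-1/(2t)\ge\delta/2$. By Lemma 1, the term is at most $-\delta^2\eta/4\le-\varepsilon^2\eta/(4m^2)$.

*The second term* is $-2\sum_{i,j}s_{ij}\sqrt{d_id_j}\,(\Pi-J)_{ij}$. The summand is symmetric in $i,j$, and each of its factors is $O(1)$. For $i\le r$ we have $\lambda_i-\lambda_{H+1}\ge1/(2m)$, so eq.(9) gives $q_i+1/g_i=O(te^{-t/m})=O(t^{-8})=O(\varepsilon^8)$. Up to symmetry there are three cases.

- If $i\le r$, then $(\Pi-J)_{ij}^2\le((I-\Pi)^2)_{ii}\le q_i$. The summand is $O(\varepsilon^4)$.
- If $i>2L-r$, then $d_i=1/(2g_{2L+1-i})=O(\varepsilon^8)$. The summand is again $O(\varepsilon^4)$.
- If $r<i,j\le2L-r$, then $d_i,d_j\le d_{r+1}=O(\varepsilon)$. Also $S_0e_i=\lambda_ie_i-(S-S_0)e_i=O(\varepsilon)$, and likewise for $j$. The pseudoinverse $S_0^+$ is $O(1)$ by (f), so $s_{ij}=(S_0e_i)^TS_0^+(S_0e_j)=O(\varepsilon^2)$. By Lemma 1, the summand is $O(\varepsilon^3\sqrt\eta)$.

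By eq.(10), the second term is $O(\varepsilon^2\eta/K)$.

*The third term* involves only the first $H$ diagonal entries. For these, $1/g_i\le1/g_H\le\varepsilon$ and $\lambda_i-s_{ii}=O(\varepsilon)$. By eqs.(8) and (10), the term equals
$$\sum_{i\le H}\frac1{2g_i}\Big(\frac1{2g_i}+2(\lambda_i-s_{ii})\Big)=O\Big(\frac\varepsilon{g_H}\Big)=O\Big(\frac{\varepsilon^2\eta}{\log K}\Big).$$

If $K$ is large enough in terms of $L$ and $m$, the sum in eq.(11) is therefore at most $-\varepsilon^2\eta/(8m^2)$. The first bound in eq.(10) gives eq.(5). ∎

### 5.3. Size and genericity of the effect

Suppose $N\ge K^4$. The limit of $BA$ is a best approximation of $F$ of rank at most $H$, so it lies within $\varepsilon\|Z\|$ of $F$. Hence $\mathrm E_{gen}(\infty)\le4m^2\tau^2\varepsilon^2$. By eq.(5), stopping at $e^{-\delta t}=1/K$ removes at least the fraction $1/(64m^8K^2)$ of the final error. This fraction does not depend on $N$.

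Condition (g) is generic. By (d) and (e), $A(0)=\Gamma O_1^T$ and $B(0)=O_2\Gamma$, where $\Gamma$ is positive definite and $O_1,O_2$ are $L\times H$ matrices with orthonormal columns. Fix $\Gamma$ and $F$. Then $\det C$ and $\det C'$ are analytic functions of $(O_1,O_2)$, on a manifold that is connected because $H<L$. Neither vanishes identically: taking the corresponding $u_i$ and $w_i$ as columns makes the matrix equal to $\sqrt2\,\Gamma$. So both are nonzero almost everywhere. For independent, uniformly distributed $O_1$ and $O_2$, the probability of (g) thus tends to 1 as $m\to\infty$. By rotation invariance, this probability depends on neither $F$ nor $N$.

## 6. CONCLUSION

We derived Fukumizu's solution with an integrating factor. For the large-sample equation with $r<H<L$ and conditions (a)–(g), we proved his overtraining inequality on its full time interval. The proof rests on the missing trace $\eta$, which lowers the generalization error by at least a constant multiple of $\eta/N$. Two effects compete with this gain. One is negligible when $e^{-\delta t}\ll1$ and the other when $e^{-\delta t}\gg1/\sqrt N$, which accounts for the two ends of the interval.
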